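# On the Approximability of the Production-Transportation Problem with a Monge Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hochbaum and Hong solved the Production-Transportation problem, (*PTP*), in polynomial time when the transportation costs admit a Monge sequence and the number of sources is fixed. We determine what a Monge sequence is worth when the number of sources is arbitrary. Suppose that the transportation costs are nonnegative, the demands are integers with sum $B$, and the production cost is separable, concave, nondecreasing and zero at zero. Given a Monge sequence, a deterministic polynomial algorithm achieves the approximation ratio $\ln\ln B+2\ln\ln\ln B+O(1)$. For every $\varepsilon>0$ the ratio $(1-\varepsilon)\ln\ln B$ is *NP*-hard, even with unit demands and identical production costs. Thus, for $n$ unit demands, a Monge sequence lowers the approximation threshold from $\ln n$ to $\ln\ln n$.

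**Keywords:** Production-Transportation problem, Monge sequence, facility location, approximation threshold

In the Production-Transportation problem, (*PTP*), a good is produced at $m$ sources at a concave cost and shipped to $n$ sinks at a linear cost. Hochbaum and Hong [HH93] proved the problem *NP*-hard. They also gave a strongly polynomial algorithm under two hypotheses: $m$ is fixed, and the cost matrix has a *Monge sequence* in the sense of Hoffman [Hof63]. The second hypothesis says that one greedy order of the cells solves the transportation problem for all supplies and demands.

Tuy, Ghannadan, Migdalas and Värbrand [TGMV96] showed that the first hypothesis alone is enough. We ask what the second gives alone. *If every production plan can be shipped optimally by the same greedy rule, how hard is it to choose the plan?*

Answers are known for special Monge sequences and fixed-charge production costs. The problem is polynomial for distances in a tree [Kol83]. For Monge arrays, where the greedy rule is the north-west corner rule, Paul and Williamson [PW20] solve even the capacitated problem when the demands are polynomially bounded. For general Monge sequences we know of no hardness result, and of no guarantee beyond the one for arbitrary matrices. That guarantee is $\ln n+O(1)$ for separable costs [Hoc82, MS12], and its leading term is optimal for arbitrary matrices [Fei98, DS14].

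We prove that, for nonnegative costs with a Monge sequence and separable, nondecreasing concave production costs, the threshold is $\ln\ln B$, with leading constant 1. Here $B$ is the sum of the integer demands. Both bounds apply in particular to uncapacitated facility location. We also show that the form of this result cannot be relaxed. In terms of $n$ alone, with unrestricted demands, the threshold is still $\ln n$. Without separability, even the ratio $n^{1-\varepsilon}$ is *NP*-hard for unit demands.

The algorithm uses the linearization of Magnanti and Stratila [MS12] and the filtering of Lin and Vitter [LV92]. Charging the failures of a random sample along an elimination order is an idea from quasi-uniform sampling [Var10, CGKS12]. Sampling at a rate of order $\log\log n$ and repairing the remainder also appears in [AAB+24], for metric facility location with a submodular opening cost; that ratio is optimal up to a constant in the oracle model [ENN26]. Our costs need not be metric. The new ingredients are a scan of the Monge sequence that replaces metric clustering (Lemma 3.2) and an embedding of colored set systems into matrices with a Monge sequence (Lemma 2.1).

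Section 1 fixes the model. Section 2 contains the hardness results and Section 3 the algorithm. Section 4 lists questions that remain.

## 1. The Problem and the Monge Property

Let $c_{ij}\ge0$ be rational unit costs, let $b_1,\dots,b_n$ be positive integers written in binary, and put $B=b_1+\dots+b_n$. The problem is

$$(PTP)\qquad \min\ g(x_1,\dots,x_m)+\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}$$
$$\sum_{j}x_{ij}=x_i\quad(i=1,\dots,m),\qquad \sum_i x_{ij}=b_j\quad(j=1,\dots,n),\qquad x_{ij}\ge0 .$$

Its optimal value is denoted by $OPT$. Except in Theorem 2.5(ii), we assume that $g=\sum_i g_i(x_i)$, where each $g_i$ is concave and nondecreasing on $[0,B]$ and $g_i(0)=0$. An oracle returns the rational values of $g_i$ at integers. The length of these values counts toward the input size.

An *assignment* is a solution in which each sink is supplied by a single source. By concavity, any solution can be turned into an assignment, one sink at a time, without increasing its cost.

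A *Monge sequence* of $C=(c_{ij})$ is an ordering of all its cells such that

$$(M)\qquad (i,j)\text{ precedes both }(i,l)\text{ and }(k,j)\ \Longrightarrow\ c_{ij}+c_{kl}\le c_{il}+c_{kj}.$$

If one exists, it can be found in polynomial time [ACHS89].

**Lemma 1.1:** The existence of a Monge sequence is preserved by adding a constant to a row or column, and by duplicating a row or column.

**Proof:** An added constant cancels in (M). After a duplication, replace each cell of the sequence by its copies, placed consecutively. If the two rows, or the two columns, in (M) are copies of one another, then (M) holds with equality. Otherwise it is inherited from the original cells. □

In particular, a sink may be split into $b_j$ sinks of unit demand. This preserves both $OPT$ and the Monge property.

## 2. The Hardness of (*PTP*) with a Monge Sequence

Subsection 2.1 embeds covering problems into (*PTP*) with a Monge sequence. The total demand grows exponentially with the number of colors in a certain coloring of the elements. Subsection 2.2 constructs hard covering problems with few colors. Subsection 2.3 treats large demands and nonseparable costs.

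### 2.1 Colored set systems

An instance of **SET COVER** consists of sets $S_1,\dots,S_m$ whose union is $\{1,\dots,N\}$. Let $\kappa$ be the least number of sets in a cover. Call $(i,j)$ an *incidence* if $j\in S_i$.

Given a map $\chi:\{1,\dots,N\}\to\{1,\dots,K\}$, let $G_t$ be the bipartite graph whose edges are the incidences $(i,j)$ with $\chi(j)=t$. We call $\chi$ a *$(K,\Delta)$-coloring* if every $G_t$ is a forest whose components have at most $\Delta$ edges.

In each component, remove pendant edges one at a time and number them $0,1,2,\dots$ in order of removal. Let $\mu_{ij}<\Delta$ be the number given to $(i,j)$. For an integer $W\ge\Delta$, define

$$b_j=W^{K-\chi(j)},\qquad c_{ij}=\begin{cases}\mu_{ij}\,W^{\chi(j)-1}&\text{if } j\in S_i,\\ W^{\chi(j)}&\text{otherwise.}\end{cases}\tag{2.1}$$

**Lemma 2.1:** The matrix in (2.1) has a Monge sequence.

**Proof:** List the incidences by decreasing color, and within a color by increasing $\mu_{ij}$. Then list the remaining cells in any order.

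Put $w_{ij}=W^{\chi(j)}-c_{ij}$. This number lies in $[W^{t-1},W^t]$ for an edge of $G_t$, and is zero for a cell that is not an incidence. Suppose that $(i,j)$ precedes $(i,l)$ and $(k,j)$. Condition (M) reads $w_{ij}+w_{kl}\ge w_{il}+w_{kj}$, so it suffices to prove

$$w_{ij}\ge w_{il}+w_{kj}.$$

If $(i,j)$ is not an incidence, all three terms vanish. So let $(i,j)$ be an edge of $G_t$.

If $(k,j)$ is not an incidence, then $w_{kj}=0$. The ordering gives $w_{il}\le w_{ij}$, as required.

If $(k,j)$ is an incidence, it lies in the same component as $(i,j)$ and was removed later. Hence $w_{ij}-w_{kj}\ge W^{t-1}$. Since $(i,j)$ was pendant when it was removed, $(i,l)$ cannot also be a later edge of $G_t$. It therefore has a smaller color or is not an incidence, and so $w_{il}\le W^{t-1}$. □

The demands in (2.1) bring all columns back to one scale:

$$b_jc_{ij}\le\Delta W^{K-1}\ \text{ if } j\in S_i,\qquad b_jc_{ij}=W^K\ \text{ otherwise.}\tag{2.2}$$

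**Lemma 2.2:** With the data (2.1) and $g_i(x)=W^K\min\{x,1\}$ for all $i$,

$$\kappa\,W^K\le OPT\le(\kappa+N\Delta/W)\,W^K .$$

Moreover, a solution of cost $Z$ yields in polynomial time a cover with at most $Z/W^K$ sets.

**Proof:** For the upper bound, ship along incidences from a minimum cover and use (2.2). Conversely, turn a solution into an assignment. Take the sets of all sources used, and one further set for each sink that is not supplied along an incidence. This gives a cover, and the assignment pays $W^K$ for each set taken. □

### 2.2 The lower bound $\ln\ln B$

**Theorem 2.3:** For every $\varepsilon>0$, it is *NP*-hard to approximate (*PTP*) with a Monge sequence within $(1-\varepsilon)\ln\ln B$. This holds even if all demands are 1, so that $B=n$, all sources have the same cost $F\min\{x,1\}$, and $F$ and the $c_{ij}$ are integers between 0 and $n$.

An instance of **LABEL COVER** is a bipartite multigraph $(X,Y,E)$ with an alphabet $\Sigma$ and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $a$ of the vertices *satisfies* $e=(x,y)$ if $\pi_e(a(x))=a(y)$.

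**Theorem 2.4:** ([MR10]; see also [DS14, Section 6.1]) For $\delta=\delta(\nu)>0$, a 3SAT formula of size $\nu$ reduces to a **LABEL COVER** instance with $\nu^{1+o(1)}\mathrm{poly}(1/\delta)$ edges and $|\Sigma|\le\exp(\mathrm{poly}(1/\delta))$, in time polynomial in these bounds. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\delta$ of them.

We also use standard facts on expanders [HLW06]. There is a $d=\mathrm{poly}(1/\delta)$ such that, on any number of vertices, one can construct in polynomial time a $d$-regular multigraph whose nontrivial normalized eigenvalues are at most $\delta$ in absolute value. Loops are allowed, and a power of a constant-degree expander will do. Write $v[1],\dots,v[d]$ for the neighbors of $v$.

Let $(v,v')$ be either a uniform vertex and a uniform neighbor of it, or two independent uniform neighbors of a uniform vertex. For any partial functions $\beta,\gamma$ on the vertices,

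$$\Pr[\beta(v)=\gamma(v')]\le\max_a\Pr[\gamma(v')=a]+\delta,\tag{2.3}$$

where undefined values never agree. Indeed, let $p_a$ and $q_a$ be the densities of $\beta^{-1}(a)$ and $\gamma^{-1}(a)$. The expander mixing lemma bounds the left side by $\sum_a(p_aq_a+\delta\sqrt{p_aq_a})\le\max_a q_a+\delta$.

The covering instance below follows the partition-system method of Feige [Fei98] and Moshkovitz [Mos15], with degree reduction by expanders as in [MR10]. We give the construction in full because it must combine a gap of nearly $\ln\ln\nu$ with fewer than $\ln\nu$ colors.

**Proof of Theorem 2.3:** Assume $\varepsilon<1$, fix an integer $D>4/\varepsilon$, and consider a formula of large size $\nu$. Apply Theorem 2.4 with

$$\ell=\lfloor (D-2)\ln\ln\nu\rfloor,\qquad \delta=\frac1{3D^3\ell^2}.$$

Then $d$ and $\ln|\Sigma|$ are at most $(\ln\ln\nu)^{O(1)}$. By taking disjoint copies of the instance we may assume $|E|\ge\nu$.

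For each $y\in Y$, place an expander on the set of edges at $y$. A *value* of an edge $e$ is a tuple $\sigma\in\Sigma^d$ for which the labels $\pi_{e[s]}(\sigma_s)$, $s=1,\dots,d$, are all defined and equal. A *slot* of $e$ is a pair $(e,s)$ with $1\le s\le d$. Its *owner* is the end of $e[s]$ in $X$. The value $\sigma$ *reports* the label $\sigma_s$ at this slot.

For each $x\in X$, place an expander on the slots owned by $x$. A *test* is a slot $z$ together with $s_1,\dots,s_D\in\{1,\dots,d\}$. Its *position* $p$ holds the slot $z[s_p]$. By regularity, for each $e$ and each $p$ there are exactly $d^{D+1}$ tests whose position $p$ holds a slot of $e$.

**Claim 1:** Suppose the formula is unsatisfiable. Let $\varphi$ and $\psi$ each give values to some of the edges, and let $p\ne p'$. Then the report of $\varphi$ at position $p$ equals the report of $\psi$ at position $p'$ in at most a fraction $3\delta$ of the tests.

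**Proof:** Let $a(x)$ be a most frequent report of $\psi$ at the slots owned by $x$. Let $\theta$ be the fraction of all slots at which $\psi$ reports the label of the owner. Applying (2.3) at each $x$ and averaging bounds the fraction in the claim by $\theta+\delta$.

Let $\beta(e)$ be the common projected label of the value $\psi(e)$. For $e=(x,y)$ let $\gamma(e)=\pi_e(a(x))$. Let $a(y)$ be a most frequent value of $\gamma$ on the edges at $y$. Every slot $(e,s)$ counted by $\theta$ has $\beta(e)=\gamma(e[s])$. Applying (2.3) at each $y$ shows that $\theta$ is at most $\delta$ plus the fraction of edges satisfied by $a$. Hence $\theta\le2\delta$. □

A *pattern* is a partial function $\Sigma\to\{1,\dots,D\}$ defined on at most $\ell$ labels. A function $u:\Sigma\to\{1,\dots,D\}$ *avoids* the pattern if it differs from it at each of these labels.

**Claim 2:** In polynomial time one can construct a set $U$ of at most $(\ln\nu)^{1-1/(D-1)+o(1)}$ functions such that every pattern is avoided by a member of $U$.

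**Proof:** There are at most $M=(D|\Sigma|+1)^\ell$ patterns, and $\ln M\le(\ln\ln\nu)^{O(1)}$. A random $u$ avoids a given pattern with probability at least $(1-1/D)^\ell\ge e^{-\ell/(D-1)}$. By conditional expectations, we can repeatedly choose a $u$ that avoids at least this fraction of the patterns not yet avoided. At most $1+e^{\ell/(D-1)}\ln M$ choices are needed. □

We now define the instance of **SET COVER**. Its elements are the pairs $(\tau,u)$, where $\tau$ is a test and $u\in U$. There is a set $S(e,\sigma)$ for every edge $e$ and every value $\sigma$ of $e$. It contains $(\tau,u)$ if some position $p$ of $\tau$ holds a slot $(e,s)$ with $u(\sigma_s)=p$. The instance has polynomial size.

**Claim 3:** If the formula is satisfiable, there is a cover with $|E|$ sets. Otherwise every cover has at least $(1-3/D)\,|E|\ln\ln\nu$ sets.

**Proof:** A satisfying labeling gives each edge a value that reports, at every slot, the label of the owner. All positions of a test $\tau$ have the same owner $x$. So $(\tau,u)$ is covered through position $u(a(x))$.

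Now let the formula be unsatisfiable, and consider a cover with $k$ sets. Let $\Lambda(e)$ be the list of values $\sigma$ for which $S(e,\sigma)$ is in the cover. The *load* of a test is the sum of the list sizes of the edges at its $D$ positions. The average load is $Dk/|E|$. Call a test *light* if its load is at most $\ell$.

For a light test $\tau$, collect the pairs $(a,p)$ such that a listed value reports $a$ at position $p$. If these pairs formed a pattern, some $u\in U$ would avoid it, and $(\tau,u)$ would be uncovered. Hence listed values report the same label at two different positions.

Choose $\varphi(e)$ and $\psi(e)$ independently and uniformly from each nonempty list. They produce this agreement with probability at least $\ell^{-2}$. Summing Claim 1 over the pairs of positions shows that the fraction of light tests is at most $3\delta D^2\ell^2=1/D$. Therefore

$$\frac{Dk}{|E|}\ge\Big(1-\frac1D\Big)(\ell+1)\ge(D-3)\ln\ln\nu .\qquad\square$$

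If some element lies in no set, the formula is unsatisfiable by Claim 3 and we are done. So assume that the sets cover all elements.

Say that two tests *meet* if they hold slots of a common edge. A test meets at most $D^2d^{D+1}$ tests, itself included. Color the tests greedily with $D^2d^{D+1}$ colors so that distinct tests that meet have different colors. Color the element $(\tau,u)$ by the pair consisting of the color of $\tau$ and $u$.

No set contains two elements of one color. Thus $N\le K\kappa$, and the components of each $G_t$ are stars centered at elements. We have a $(K,\Delta)$-coloring with

$$K=D^2d^{D+1}|U|\le(\ln\nu)^{1-1/(D-1)+o(1)},\qquad \Delta=D|\Sigma|^d .$$

Take $W=DK\Delta$. Then $\ln W\le(\ln\ln\nu)^{O(1)}$, so $K\ln W=o(\ln\nu)$ and $W^K\le\nu$.

Form the instance of Lemma 2.2 and split its sinks into unit sinks. It has a Monge sequence by Lemmas 2.1 and 1.1. The number of sinks satisfies $\nu\le n\le NW^K\le\nu^{O(1)}$, and all cost coefficients are at most $W^K\le n$. By Lemma 2.2 and Claim 3,

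$$OPT\le(1+1/D)\,|E|\,W^K\quad\text{if the formula is satisfiable,}$$
$$OPT\ge(1-3/D)\,|E|\,W^K\ln\ln\nu\quad\text{if it is not.}$$

Finally, $\ln\ln n=\ln\ln\nu+O(1)$ and $(1-\varepsilon)(1+1/D)<1-3/D$. An algorithm with ratio $(1-\varepsilon)\ln\ln n$ therefore separates the two cases for large $\nu$. □

### 2.3 Large demands and nonseparable costs

**Theorem 2.5:** For every $\varepsilon>0$, it is *NP*-hard to approximate (*PTP*) with a Monge sequence

(i) within $(1-\varepsilon)\ln n$, when $g$ is separable and the demands are unrestricted;

(ii) within $n^{1-\varepsilon}$, when all demands are 1 and $g$ is concave, nondecreasing, symmetric and computable in polynomial time, but need not be separable.

**Proof:** (i) Every instance of **SET COVER** has the $(N,m)$-coloring $\chi(j)=j$. Take $W=N^2m$. The numbers in (2.1) have polynomial length, and $n=N$. By Lemma 2.2, a ratio $\alpha$ for (*PTP*) gives the ratio $(1+1/N)\alpha$ for **SET COVER**. The latter problem is *NP*-hard to approximate within $(1-\varepsilon')\ln N$ for every $\varepsilon'>0$ [DS14].

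(ii) Subdividing each edge of a graph twice increases its vertex cover number by the original number of edges. So it is *NP*-hard to decide whether a graph subdivided in this way has a vertex cover of size at most $q$. Regard its $m$ vertices as sets and its $N$ edges as elements, and assume $q<m$. The middle edges form a matching and the other edges form disjoint stars. This is a $(2,2N)$-coloring.

Use (2.1) with $W=(2N^2)^a$ for a fixed integer $a$, and split the sinks into unit sinks. Let $g(x)$ be $W^2$ times the sum of the $m-q$ smallest coordinates of $x$. This function is symmetric, and it is a minimum of nondecreasing linear functions.

If $\kappa\le q$, then $OPT\le2N^2W$ by (2.2). If $\kappa>q$, every assignment of the unsplit instance either uses more than $q$ sources or uses a cell that is not an incidence. Hence $OPT\ge W^2$. The gap is $(2N^2)^{a-1}$, while $n\le NW\le(2N^2)^{a+1}$. For large $a$ the gap exceeds $n^{1-\varepsilon}$. □

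## 3. An Approximation Algorithm for (*PTP*) with a Monge Sequence

Subsection 3.1 reduces (*PTP*) to a fixed-charge problem. Subsection 3.2 extracts from the Monge sequence the structure needed for rounding. Subsection 3.3 gives the algorithm.

We use the parameters

$$L=\lceil2\log_2B\rceil+1,\qquad h=\max\{8,\lceil\ln L\rceil\},\qquad \eta=1/h,$$
$$T=h+\lceil2\ln h\rceil,\qquad t=\frac{T}{1-\eta},\qquad \rho=\frac{t}{1-2\eta}.$$

They satisfy $Le^{-T}\le\eta^2$. For a vector $y$ and a set $A$ of rows, write $y(A)=\sum_{i\in A}y_i$.

### 3.1 A fixed-charge problem

Given charges $f_i\ge0$, consider

$$(FC)\qquad \min_{R\ne\emptyset}\ f(R)+\sum_j b_j\min_{i\in R}c_{ij},$$

where $R$ ranges over sets of rows. The next lemma is the linearization of [MS12], together with the observation that it preserves Monge sequences.

**Lemma 3.1:** From an instance of (*PTP*) with a Monge sequence one can construct in polynomial time an instance of (*FC*) with the same demands, nonnegative costs, a Monge sequence, and optimal value at most $(1+\eta)OPT$. Each solution of it yields a solution of (*PTP*) of no greater cost.

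**Proof:** Let $Q$ consist of the integers $\lceil(1+\eta)^s\rceil\le B$, $s=0,1,\dots$. For $q\in Q$, let $\ell_{iq}(x)=f_{iq}+\lambda_{iq}x$ be the line that agrees with $g_i$ at $q-1$ and $q$. By concavity, $\ell_{iq}\ge g_i$ at every integer in $[0,B]$, so $f_{iq}\ge0$. By monotonicity, $\lambda_{iq}\ge0$.

Replace row $i$ by rows $(i,q)$, $q\in Q$, with charges $f_{iq}$ and unit costs $c_{ij}+\lambda_{iq}$. Lemma 1.1 gives a Monge sequence for the new matrix.

In an optimal assignment, each positive supply $x_i$ is an integer. So $q\le x_i\le(1+\eta)q$ for some $q\in Q$, and

$$\ell_{iq}(x_i)\le(1+\eta)\ell_{iq}(q)=(1+\eta)g_i(q)\le(1+\eta)g_i(x_i).$$

This bounds the optimal value of (*FC*).

Conversely, suppose a solution of (*FC*) ships the integer amount $x_{iq}$ from row $(i,q)$. Merge the copies of each source. Since $g_i$ is subadditive, $g_i(\sum_qx_{iq})\le\sum_{q:\,x_{iq}>0}\ell_{iq}(x_{iq})$, so the cost does not increase. □

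From now on, rows, costs and the Monge sequence are those of (*FC*).

### 3.2 Scanning the Monge sequence

Let $J$ be a set of sinks and let $r\ge0$. Put $N_j=\{i:c_{ij}\le r\}$, and suppose that $y\ge0$ satisfies $y(N_j)\ge1$ for all $j\in J$.

Procedure **Scan**, in Figure 1, maintains a set $I$ of remaining rows and a set $P_j\subseteq N_j$ for each sink. A cell $(i,j)$ with $j\in J$ is *live* if $i\in I\cap N_j$ and $y(P_j)<\eta$.

```
Procedure Scan(J, r, y)
begin
   I ← all rows;  P_j ← ∅ for j ∈ J;
   for each cell (i,j) with j ∈ J, in Monge order, do
      if (i,j) is live then
      begin
1        A_i ← I ∩ N_j;
2        for each l ∈ J such that (i,l) is live do P_l ← P_l ∪ {i};
3        I ← I − {i};
      end;
end;
```

Figure 1: Procedure **Scan**

**Lemma 3.2:** On termination,

(i) $y(P_l)\ge\eta$ for every $l\in J$;

(ii) $y(A_i)\ge1-\eta$ for every row $i$ for which $A_i$ is defined;

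(iii) if $i\in P_l$, then $A_i$ is defined, and $c_{kl}\le2r$ for every $k\in A_i$.

**Proof:** As long as $y(P_j)<\eta$, each deleted row of $N_j$ is added to $P_j$, so that $P_j=N_j\setminus I$. In line 1 we therefore have $y(A_i)=y(N_j)-y(P_j)>1-\eta$. This is (ii).

A cell that is not live never becomes live, and no cell is live once it has been scanned. So no cell is live at the end. If $y(P_l)<\eta$ held then, we would have $I\cap N_l=\emptyset$ and hence $P_l=N_l$. This contradicts $y(N_l)\ge1$ and proves (i).

For (iii), let $(i,j)$ be the cell at which $i$ was added to $P_l$. The set $A_i$ was defined at this cell and is never redefined. Let $k\in A_i$. When $(i,j)$ was reached, both $(i,l)$ and $(k,j)$ were live, so both have cost at most $r$. If $l=j$ or $k=i$, we are done. Otherwise both cells come after $(i,j)$ in the sequence, and (M) gives

$$c_{kl}\le c_{il}+c_{kj}-c_{ij}\le2r.\qquad\square$$

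The point of the lemma is that $A_i$ does not depend on $l$. Any one row of $A_i$ serves all the sinks that rely on row $i$, however many there are.

### 3.3 The algorithm

Now give each sink its own radius $r_j$, and suppose that every $N_j=\{i:c_{ij}\le r_j\}$ is nonempty. A set $R$ of rows *serves* $j$ if $c_{ij}\le2r_j$ for some $i\in R$. For a set $J$ of sinks, let

$$LP(J)=\min\Big\{\sum_if_iy_i:\ y\ge0,\ \ y(N_j)\ge1\text{ for } j\in J\Big\}.$$

**Lemma 3.3:** If the radii take at most $L$ distinct values, one can find in deterministic polynomial time a set $R$ that serves all sinks and has $f(R)\le\rho\,LP(\{1,\dots,n\})$.

**Proof:** Let $J\neq\emptyset$ be the set of sinks not yet served. We find a set $R$ such that the set $J'$ of sinks in $J$ not served by $R$ satisfies

$$J'\ne J\qquad\text{and}\qquad f(R)+\rho\,LP(J')\le\rho\,LP(J).\tag{3.1}$$

At most $n$ such rounds serve all sinks, and the inequalities telescope to the stated bound.

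Let $y$ attain $LP(J)$. If $LP(J)=0$, take the support of $y$ as $R$. Otherwise divide $J$ into classes of equal radius and run **Scan** on each class, with the same $y$. Write $A_i^s$ for the sets produced in class $s$. For any set $R$ of rows, define

$$z_i(R)=\frac{y_i}{\eta}\,\big|\{s:\ A_i^s\text{ is defined and }A_i^s\cap R=\emptyset\}\big| .$$

**Claim 1:** $z(R)$ is feasible for the program $LP(J')$.

**Proof:** Let $l\in J'$ belong to class $s$. By Lemma 3.2(iii), $R$ misses $A_i^s$ for every $i\in P_l$. So $z_i(R)\ge y_i/\eta$ for these rows. Since $P_l\subseteq N_l$, Lemma 3.2(i) gives $\sum_{i\in N_l}z_i(R)\ge y(P_l)/\eta\ge1$. □

Put $\Phi(R)=f(R)+\rho\sum_if_iz_i(R)$.

**Claim 2:** If each row $i$ is placed in $R$ independently with probability $\min\{1,ty_i\}$, then $\mathbf E\,\Phi(R)\le(1-\eta)\rho\,LP(J)$.

**Proof:** By Lemma 3.2(ii), $R$ misses $A_i^s$ with probability at most $e^{-t\,y(A_i^s)}\le e^{-T}$. Hence $\mathbf E\,z_i(R)\le y_iLe^{-T}/\eta\le\eta y_i$. It follows that $\mathbf E\,\Phi(R)\le(t+\rho\eta)LP(J)$, and $t=(1-2\eta)\rho$. □

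The function $\Phi$ is a sum of polynomially many terms. Each is a constant times a product of indicators of independent events of the form $k\in R$ or $k\notin R$. Its conditional expectations can therefore be computed exactly in polynomial time. Deciding the rows one at a time gives an $R$ with $\Phi(R)\le(1-\eta)\rho\,LP(J)$. By Claim 1,

$$f(R)+\rho\,LP(J')\le\Phi(R)<\rho\,LP(J).$$

The strict inequality forces $J'\ne J$, and (3.1) follows. □

It remains to choose the radii. They come from the linear relaxation of (*FC*),

$$(LR)\qquad \min\ \sum_if_iy_i+\sum_jb_j\sum_ic_{ij}\xi_{ij},\qquad \sum_i\xi_{ij}=1,\quad 0\le\xi_{ij}\le y_i .$$

The complete method is shown in Figure 2.

```
Algorithm Monge-Round
begin
1  construct (FC) and its Monge sequence by Lemma 3.1;
2  find an optimal solution (y, ξ) of (LR), of value V;
   if V = 0 then R ← support of y
   else begin
3     for each sink j do
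      begin
         C_j ← Σ_i c_ij ξ_ij;
         d_j ← the least number 2^s V/B², s = 0,…,L−1, that is ≥ C_j;
         r_j ← d_j/(4η);
      end;
4     find R by Lemma 3.3;
   end;
5  convert R into a solution of (PTP) by Lemma 3.1;
end;
```

Figure 2: Algorithm **Monge-Round**

**Theorem 3.4:** Under the assumptions of Section 1, if $C$ has a Monge sequence, then Algorithm **Monge-Round** runs in deterministic polynomial time and has approximation ratio at most

$$(1+\eta)\left(\frac{T}{(1-\eta)(1-2\eta)(1-4\eta)}+\frac{h}{2B}\right).$$

For $B\ge16$, this is $\ln\ln B+2\ln\ln\ln B+O(1)$.

**Proof:** The running time follows from Lemmas 3.1 and 3.3. If $V=0$, the support of $y$ is a solution of cost zero. So let $V>0$, and write $V=F+\Gamma$ with $F=\sum_if_iy_i$ and $\Gamma=\sum_jb_jC_j$.

The numbers $d_j$ exist, because $C_j\le b_jC_j\le V$ and $2^{L-1}\ge B^2$. They take at most $L$ values, and $d_j\le2C_j+V/B^2$.

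By Markov's inequality, $\sum_{i\notin N_j}\xi_{ij}\le C_j/r_j\le4\eta$. Hence $y(N_j)\ge1-4\eta>0$ for every $j$, and $y/(1-4\eta)$ is feasible for $LP(\{1,\dots,n\})$. Lemma 3.3 gives

$$f(R)\le\frac{\rho F}{1-4\eta}.$$

Since $R$ serves every sink, its transportation cost is at most

$$\sum_j2b_jr_j=\frac h2\sum_jb_jd_j\le h\Gamma+\frac{hV}{2B}.$$

As $h\le\rho$, the total cost is at most $\big(\rho/(1-4\eta)+h/(2B)\big)V$. By Lemma 3.1, $V\le(1+\eta)OPT$, and line 5 does not increase the cost. This proves the stated ratio.

Both $\eta T$ and $h/B$ are bounded, and $\eta\le1/8$. So the ratio is $T+O(1)=h+2\ln h+O(1)$, where $h=\ln\ln B+O(1)$. □

Theorems 2.3 and 3.4 together give the threshold.

**Corollary 3.5:** Suppose $P\ne NP$. Under the assumptions of Section 1, the approximation threshold of (*PTP*) with a Monge sequence, as a function of $B$, is $(1+o(1))\ln\ln B$. For $n$ unit demands it is $(1+o(1))\ln\ln n$.

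**Remark:** The two bounds count the same thing. A total demand $B$ leaves room for $O(\log B)$ relevant scales of unit cost. By Lemma 3.2, a row is responsible for only one set $A_i^s$ on each scale, so it behaves like a set of size $O(\log B)$ in a covering problem. By Lemma 2.1, the Monge property places no restriction on how well-separated scales are combined.

## 4. Open Problems

The lower-order terms of the threshold are not determined. Can the term $2\ln\ln\ln B$ in Theorem 3.4 be removed?

Algorithm **Monge-Round** solves up to $n+1$ linear programs. Since the Monge property is a statement about a greedy algorithm, one would like a combinatorial method with the same ratio.

With production capacities and fixed charges, Monge arrays admit a fully polynomial approximation scheme [PW20]. Our rounding may send arbitrarily many sinks to one source, so it does not apply. We do not know whether the capacitated problem with a general Monge sequence has an $O(\log\log B)$ approximation.
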